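# Slow convergence of the simplified largest step algorithm without its safeguard

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplified largest step algorithm of Gonzaga and Bonnans takes up to $p$ Newton steps with each factorization of the Jacobian. On monotone linear complementarity problems with an interior point and a strictly complementary solution it has Q-order $p+1$. The proof uses a safeguard, which inserts a centering step finitely many times.

We determine what happens when the safeguard is removed and each step stops where it first meets the boundary of the neighborhood. For every fixed $p\geqslant2$ and every radius up to $0.5$, convergence on these problems remains superlinear, but the order can fall to one on an open set of initial points. For a fixed problem and initial point, the number of factorizations needed to reach accuracy $\epsilon\to0$ is $\mathrm O(L/\log L)$, where $L=\log(1/\epsilon)$. This is attained on a linear program with seven variables. With $p=1$ the number is $\mathrm O(\sqrt L)$, so simplified steps can slow the method down by an unbounded factor.

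*Keywords:* Linear complementarity problem; Primal-dual interior-point algorithm; Simplified Newton method; Order of convergence; Center manifold

## 1. Introduction

We consider the problem of finding $(x,s)\in\mathbb R^{2n}$ with

$$\text{(P)}\qquad xs=0,\qquad Qx+Rs=q,\qquad x,s\geqslant0,$$

where $Q,R\in\mathbb R^{n\times n}$ are such that $Qu+Rv=0$ implies $u^{\mathrm T}v\geqslant0$. The optimality conditions of linear and convex quadratic programs have this form.

The largest step algorithm takes full Newton steps toward the central path, reducing the path parameter until the new point reaches the boundary of a Euclidean neighborhood. McShane [8] proved superlinear convergence provided that the iterates converge, and Bonnans and Gonzaga [1] showed that they do. Gonzaga [3] obtained quadratic convergence by adding a safeguard, and showed that the usual techniques cannot give this rate for the original method.

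A factored Jacobian can be reused in further, *simplified*, steps. Mehrotra [10] and Wright and Zhang [13] obtained high orders of convergence in this way. Gondzio and Sobral [2] more recently proved complexity bounds for quasi-Newton variants. Gonzaga and Bonnans [4] appended $p-1$ simplified steps to each iteration of the safeguarded largest step algorithm, and proved Q-order $p+1$.

Their safeguard acts only finitely often, while their simplified steps act throughout the final phase. We ask what the simplified steps achieve on their own. Each of them reduces the parameter, stays in the neighborhood and needs no factorization, so one might expect that at worst they do no harm.

We show that they can do harm, and we find how much. An exact step improves the centrality of the variables that tend to zero. The simplified step that follows can carry these variables across the neighborhood, back almost exactly to their former position. The number of factorizations then grows like $L/\log L$. We also prove that this is the worst that can happen. To our knowledge, even superlinear convergence was not known for $p\geqslant2$ without the safeguard.

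We use the reordering of variables introduced in [1], and we follow that paper in tracking the distance from the large variables to the analytic center of the optimal face. Studying an interior point method through a limiting map on the boundary is an older idea; see Megiddo and Shub [9] and Hall and Vanderbei [5].

**Conventions.** Products and quotients of vectors are componentwise, $e$ is the vector of ones, norms are Euclidean and logarithms are natural. $P_V$ is the orthogonal projection onto $V$. For positive quantities, $f\approx g$ means $f=\mathrm O(g)$ and $g=\mathrm O(f)$. Constants may depend on the problem, on the radius and on $p$. In statements about a whole sequence they may also depend on the initial point.

## 2. The algorithm without safeguard

**Assumption.** Problem (P) has a feasible point with $x,s>0$ and a solution with $x+s>0$.

**Centrality.** For $w=(x,s,\mu)$ with $Qx+Rs=q$ and $\mu>0$, let $\delta(w)=\|xs/\mu-e\|$ if $x,s>0$, and $\delta(w)=\infty$ otherwise. Fix a radius $\alpha\in(0,0.5]$ and set $\mathcal N=\{w\mid\delta(w)\leqslant\alpha\}$. The radius in [4] is $0.5$.

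Given a reference point $w_\flat$, a current point $w$ and $\gamma\in[0,1]$, define $w(\gamma)=(x+u,s+v,\gamma\mu)$ by

$$s_\flat u+x_\flat v=\gamma\mu e-xs,\qquad Qu+Rv=0.\tag{1}$$

**Algorithm 2.1.** Data: $w^0\in\mathcal N$ and an integer $p\geqslant1$. Master iteration $k$ is as follows.

1. Set $w:=w^k$ and $w_\flat:=w^k$.
2. For $j=0,\dots,p-1$:
   - if $\delta(w(1))\geqslant\alpha$, exit the loop;
   - find the largest $\gamma\in(0,1)$ with $\delta(w(\gamma))=\alpha$, and set $w:=w(\gamma)$.
3. Set $w^{k+1}:=w$.

**Remarks.** This is Algorithm 2.2 of [4] with the safeguard deleted. That paper does not specify which root to take. We take the largest, so that the segment from $w(1)$ to $w(\gamma)$ lies in $\mathcal N$. If there is no root, then $w(0)$ solves (P) and the algorithm stops.

The step $j=0$ is exact. The usual short step estimate (cf. [6]),

$$\delta(w(\gamma))\leqslant\frac{(\alpha+(1-\gamma)\sqrt n)^2}{\sqrt8(1-\alpha)\gamma}<\alpha\qquad\text{for }(1-\gamma)\sqrt n\leqslant\alpha/10,$$

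shows that this step is always taken and that $\mu_k\to0$ at least linearly.

Let $K(\epsilon)$ be the first $k$ with $\mu_k\leqslant\epsilon$, and let $L=\log(1/\epsilon)$. Our result is the following.

**Theorem 2.2.** *Let $\alpha\in(0,0.5]$ and $p\geqslant2$.*

(i) *Under the Assumption, in every infinite run the iterates converge and $\sum_k\mu_{k+1}/\mu_k<\infty$. Consequently*

$$K(\epsilon)\leqslant(1+\mathrm o(1))\,L/\log L\qquad\text{as }\epsilon\to0.$$

*Moreover, there is a linear program with seven variables, which satisfies the Assumption and has real data depending only on $\alpha$, with the following properties.*

(ii) *For each $\theta\in(0,1)$ there is a nonempty open set of initial points in $\mathcal N$ from which $\mu_{k+1}/\mu_k\geqslant c\,\theta^k$ for some $c>0$. In these runs $\log\mu_{k+1}/\log\mu_k\to1$, so the Q-order is one.*

(iii) *There is an initial point from which $\mu_{k+1}/\mu_k\approx k^{-4}$. In this run*

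$$K(\epsilon)=(1/4+\mathrm o(1))\,L/\log L.$$

To see that the simplified steps are responsible for the slow rate, we need a bound for the method without them.

**Proposition 2.3.** *Under the Assumption, every infinite run with $p=1$ satisfies $K(\epsilon)\leqslant(10+\mathrm o(1))\sqrt L$.*

Thus, from the initial point in (iii), the simplified steps multiply the number of factorizations by a factor of order at least $\sqrt L/\log L$. By (ii) with $\theta$ near 1, they multiply it asymptotically by more than any prescribed constant on an open set. The initial points that we construct lie near the boundary of $\mathcal N$ and have small $\mu$. We do not determine the best constant between $1/4$ and $1$.

The proof has three parts.

- Section 3 reduces the Newton equations to the geometry of the optimal face, and proves Proposition 2.3.
- Section 4 shows that, up to $\mathrm O(\mu)$, a master iteration always brings the large variables closer to the analytic center. This gives (i).
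- Sections 5 and 6 construct a neutral fixed point of a limiting map, and show that the algorithm follows this map. This gives (ii) and (iii).

## 3. Analysis of the Newton steps near the optimal face

Exchanging some pairs $(x_i,s_i)$ and rescaling them does not affect the algorithm. As in [1,4], we may therefore assume that the central path $(x_\mu,s_\mu)$ ends at $(e,0)$. We call $x$ the large variables and $s$ the small variables.

We use the following known facts. For $w\in\mathcal N$ with $\mu\leqslant1$,

$$x\approx1,\qquad s\approx\mu,\qquad x_\mu=e+\mathrm O(\mu),\qquad\|x/x_\mu-e\|,\ \|s/s_\mu-e\|\leqslant0.65.\tag{2}$$

See [12] and [4, (1), (2) and Lemma 4.3]. Mizuno [11] proved that $\|uv\|\leqslant\|u+v\|^2/\sqrt8$ whenever $u^{\mathrm T}v\geqslant0$. After rescaling $u$ and $v$ to equal norms, this gives

$$\|uv\|\leqslant\|u\|\,\|v\|/\sqrt2\qquad\text{if }u\perp v.\tag{3}$$

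**Coordinates.** Let $V$ be the null space of $Q$, and let $W=V^\perp$. If $Qu+Rv=0$, then $(u+u')^{\mathrm T}v\geqslant0$ for all $u'\in V$, and so $v\in W$. The map $(u,v)\mapsto(P_Vu,v)$ from these directions to $V\times W$ is injective, hence bijective by a dimension count. The solutions of $Qx+Rs=q$ are therefore exactly the pairs

$$x=e+a+Gs,\qquad a\in V,\quad s\in W,$$

for a fixed linear map $G:W\to W$. Also $e=\lim s_\mu/\mu\in W$. We write

$$\sigma=s/\mu=e+b,\qquad b\in W.$$

From now on $\mu$ is sufficiently small. For $w\in\mathcal N$, each $r\in\mathbb R^n$ has a unique decomposition

$$r=\sigma u+(e+a)v,\qquad u\in V,\quad v\in W.$$

Indeed, after division by $\sqrt{(e+a)\sigma}$ this is an orthogonal decomposition. We write $(u,v)=Tr$. The maps $T$ are uniformly bounded. Define

$$(\hat u,\hat\sigma)=Te,\qquad\hat v=\hat\sigma-\sigma,\qquad\hat a=a+\hat u,\qquad\hat b=\hat\sigma-e.$$

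Expanding the definition gives

$$\sigma\hat a+(e+a)\hat b=ab.\tag{4}$$

**Lemma 3.1.** *For $w\in\mathcal N$ with $\mu$ small,*

$$\|a+b\|\leqslant0.65,\qquad\|b\|/\sqrt2\leqslant0.383,\qquad\|\hat a+\hat b\|\leqslant1.31\,\|a\|\,\|b\|.$$

**Proof.** By (2), $\|a+b\|<1$. By (3),

$$\|a+b\|-\|a\|\,\|b\|/\sqrt2\leqslant\|a+b+ab\|\leqslant0.5+\mathrm O(\mu).$$

The left side is at least $\|a+b\|-\|a+b\|^2/\sqrt8$, which gives $\|a+b\|\leqslant0.649+\mathrm O(\mu)$. By the Cauchy–Schwarz inequality it is also at least $\|b\|\sqrt{1-\|b\|^2/2}$, which gives $\|b\|/\sqrt2\leqslant0.3827+\mathrm O(\mu)$.

Finally, (4) reads $\hat a+\hat b=ab-b\hat a-a\hat b$. Hence (3) gives $\sqrt2\,\|\hat a+\hat b\|\leqslant\|a\|\,\|b\|+0.65\,\|\hat a+\hat b\|$. □

**The inner iterates.** Consider a master iteration starting at $w$. Denote its inner iterates by $(x^{(j)},s^{(j)},t_j\mu)$, with coordinates $a^{(j)}$ and $\sigma^{(j)}=s^{(j)}/(t_j\mu)$. Thus $1=t_0>t_1>\cdots$, and $t_1$ is the value of $\gamma$ in the exact step.

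The right side of (1) is $\mathrm O(\mu)$. By monotonicity and (2), $u=\mathrm O(1)$ and $v=\mathrm O(\mu)$. Dividing (1) by $\mu$, we obtain

$$\sigma\,(a^{(j+1)}-a^{(j)})+t_{j+1}(e+a)\sigma^{(j+1)}=t_{j+1}e-t_j(a^{(j)}-a)\sigma^{(j)}+\mathrm O(\mu).\tag{5}$$

This holds uniformly for all trial values $t_{j+1}\in(0,t_j]$, and not only for the accepted one. For $j=0$ it gives

$$a^{(1)}=a+t_1\hat u+\mathrm O(\mu),\qquad\sigma^{(1)}=\hat\sigma+\mathrm O(\mu/t_1).\tag{6}$$

Call the master iteration *fast* if $t_1\leqslant\mu^{1/3}$, and *slow* otherwise. In a slow iteration $\mu/t_1=\mathrm o(t_1)$.

**Lemma 3.2.** *For $\mu$ small, $t_1\leqslant0.111$. In slow iterations $\|a\|$ is bounded away from zero.*

**Proof.** We may assume that the iteration is slow. Put $d=(e+a)\sigma$, $\pi=\sigma\hat u$ and $\chi=(e+a)\hat v$. Then

$$\pi+\chi=e-d,\qquad\sum_i\pi_i\chi_i/d_i=0,\qquad\|d-e\|\leqslant\alpha+\mathrm o(1).$$

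Let $d_+$ and $d_-$ be the largest and smallest components of $d$, and let $\beta=(d_+-d_-)/(d_++d_-)$. If $d_+\neq d_-$, then

$$(\sqrt7-1)(d_+-1)-(\sqrt7+1)(d_--1)\leqslant4\|d-e\|\leqslant2+\mathrm o(1),$$

and so $\beta\leqslant1/\sqrt7+\mathrm o(1)$. With $\bar d=2d_+d_-/(d_++d_-)$ we get Wielandt's inequality

$$|\pi^{\mathrm T}\chi|=\Big|\sum_i\pi_i\chi_i(1-\bar d/d_i)\Big|\leqslant\beta\,\|\pi\|\,\|\chi\|.$$

Hence $\|\pi+\chi\|^2\geqslant(1-\beta^2)\|\pi\|^2$, and $\|\pi\|\leqslant1.0802\,\alpha$.

Mizuno's inequality applied to $\pi/\sqrt d$ and $\chi/\sqrt d$ gives $\|\hat u\hat v\|\leqslant0.354\,\alpha$. By (6),

$$\alpha=\|-(1-t_1)\pi+t_1\hat u\hat v\|+\mathrm o(1)\leqslant(1-t_1)\|\pi\|+0.354\,\alpha t_1+\mathrm o(1).$$

It follows that $t_1\leqslant0.1105+\mathrm o(1)$ and $\|\pi\|\geqslant\alpha-\mathrm o(1)$. By Lemma 3.1, $\pi=\sigma(\hat a-a)=\mathrm O(\|a\|)$, which proves the second claim. □

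**Proof of Proposition 2.3.** Lemma 3.1 gives $\|\hat a\|,\|\hat b\|\leqslant0.86\|b\|$ and $|\delta(w)-\|a\||\leqslant1.65\|b\|+\mathrm O(\mu)$. Apply the latter bound before and after a slow iteration. With (6), this gives

$$\alpha\leqslant(1-t_1)\alpha+3.1\|b\|+\mathrm o(t_1).$$

Thus $t_1\leqslant4\|b\|/\alpha$, and then $\|b^{(1)}\|\leqslant0.9\|b\|$ by (6).

Consequently $l$ consecutive slow iterations increase $\ell=\log(1/\mu)$ by at least $l^2/20-C$, for a constant $C$. A fast iteration multiplies $\ell$ by at least $4/3$. For $\ell$ large and every $l\geqslant0$,

$$\tfrac43\big(\ell+l^2/20-C\big)\geqslant\tfrac54\big(\ell+(l+1)^2/20\big)\geqslant\big(\sqrt\ell+(l+1)/\sqrt{80}\big)^2.$$

Count iterations from a sufficiently late index. After $i$ iterations that end with a fast one (or $i=0$), followed by $l$ slow ones,

$$\ell\geqslant i^2/80+l^2/20-C\geqslant(i+l)^2/100-C.\qquad\square$$

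## 4. Superlinear convergence

The last proof depends on the contraction of $b$, which simplified steps can destroy. We now show that $a$ contracts whatever happens to $b$.

**Lemma 4.1.** *For $\mu$ small, every inner iterate with index $J\geqslant1$ satisfies*

$$\|a^{(J)}\|\leqslant(1-0.01\,t_1)\|a\|+\mathrm O(\mu).$$

**Proof.** Define symmetric operators on $V$ by $H_ju=P_V(\sigma^{(j)}u)$. By (3) and Lemma 3.1, $\|H_j-I\|\leqslant0.383$. Put

$$E_j=t_jH_0^{-1}H_j,\qquad c^{(j)}=a^{(j)}+E_ja.$$

Projecting (5) onto $V$ gives $c^{(j+1)}=c^{(j)}-E_ja^{(j)}+\mathrm O(\mu)$. In particular $c^{(1)}=a+\mathrm O(\mu)$. There are at most $p$ steps, so dropping the error terms while keeping the operators $E_j$ changes each vector by $\mathrm O(\mu)$. It is therefore enough to treat the exact recursion

$$c^{(1)}=a,\qquad a^{(j)}=c^{(j)}-E_ja,\qquad c^{(j+1)}=c^{(j)}-E_ja^{(j)}.\tag{7}$$

By linearity we may assume $\|a\|=1$.

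For $j\geqslant1$, Lemma 3.2 gives $t_j\leqslant0.111$. Hence, for $u\in V$,

$$0.44\,t_j\|u\|\leqslant\|E_ju\|\leqslant0.25\|u\|,\qquad\Big\|\frac{H_0-t_jH_j}{1-t_j}-I\Big\|\leqslant0.479.$$

If $\|S-I\|\leqslant\beta<1$, then $S$ and $S^{-1}$ turn every vector by an angle of at most $\arcsin\beta$. So $E_j$ turns vectors by less than $45.1^\circ$, and therefore

$$\|u-E_ju\|\leqslant\|u\|-\tfrac12\|E_ju\|.\tag{8}$$

From (7), $(I-E_j)a^{(j)}=c^{(j+1)}-E_ja$, and thus

$$E_ja^{(j)}=t_j(H_0-t_jH_j)^{-1}H_j\,(c^{(j+1)}-E_ja).$$

If $\|c^{(j+1)}\|>0.74$, the angle between this vector and $c^{(j+1)}$ is at most

$$\arcsin(0.25/0.74)+\arcsin0.383+\arcsin0.479<71^\circ.$$

Since $\cos71^\circ>0.3$, we obtain

$$\|c^{(j)}\|\geqslant\|c^{(j+1)}\|+0.3\,\|E_ja^{(j)}\|\qquad\text{whenever }\|c^{(j+1)}\|>0.74.\tag{9}$$

If $\|c^{(J)}\|\leqslant0.74$, then $\|a^{(J)}\|\leqslant0.99$ and we are done. Otherwise (9) applies successively to $j=J-1,\dots,1$. It gives

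$$\|c^{(J)}\|\leqslant1-0.3\Lambda,\qquad\text{where }\Lambda=\sum_{j=1}^{J-1}\|E_ja^{(j)}\|\geqslant\|c^{(J)}-a\|.$$

Write $a^{(J)}=(I-E_J)c^{(J)}+E_J(c^{(J)}-a)$ and use (8):

$$\|a^{(J)}\|\leqslant1-0.05\Lambda-\tfrac12\|E_Jc^{(J)}\|.$$

If $J=1$, then $\frac12\|E_Jc^{(J)}\|\geqslant0.22\,t_1$. If $J\geqslant2$, then $\Lambda\geqslant\|E_1a^{(1)}\|\geqslant0.33\,t_1$. In both cases the claim follows. □

**Proof of Theorem 2.2(i).** Let $\gamma_k$ and $a^k$ be the values of $t_1$ and $a$ in master iteration $k$. As $\mu_k$ decreases at least linearly, Lemma 4.1 gives $\sum\gamma_k\|a^k\|<\infty$. By Lemma 3.2, $\gamma_k$ is summable over the slow iterations. It is also summable over the fast ones, where $\gamma_k\leqslant\mu_k^{1/3}$.

By (7), $a^{k+1}-a^k=\mathrm O(\gamma_k+\mu_k)$, so the iterates converge. Also $C=\sum\mu_{k+1}/\mu_k\leqslant\sum\gamma_k$ is finite. The arithmetic–geometric mean inequality gives

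$$\mu_k\leqslant\mu_0(C/k)^k,\tag{10}$$

and the bound on $K(\epsilon)$ follows. □

## 5. A neutral fixed point

**The problem.** For an angle $\vartheta$, let $f,g\in\mathbb R^3$ have components $\sqrt{2/3}\cos(\vartheta+2\pi l/3)$ and $\sqrt{2/3}\sin(\vartheta+2\pi l/3)$, $l=1,2,3$. These vectors are orthonormal and orthogonal to $e$, and

$$fg=Af+Bg,\qquad A=\sin(3\vartheta)/\sqrt6,\quad B=-\cos(3\vartheta)/\sqrt6.$$

Take two such pairs in $\mathbb R^7$, with $f_1,g_1$ supported on coordinates 1–3 and $f_2,g_2$ on coordinates 4–6. We shall choose $B_1,B_2$ small and negative, with $A_i=\sqrt{1/6-B_i^2}$. The linear program is

$$\begin{aligned}\text{minimize }\ &x_7\\ \text{subject to }\ &x_1+x_2+x_3+x_7=3,\quad x_4+x_5+x_6=3,\\ &g_1^{\mathrm T}x=g_2^{\mathrm T}x=0,\quad x\geqslant0.\end{aligned}$$

Its feasible set is bounded and contains a positive point. The unique optimal dual slack is $(0,\dots,0,1)$, and the analytic center of the primal optimal face is $(1,\dots,1,0)$. So the Assumption holds. After exchanging $x_7$ and $s_7$, we are in the setting of Section 3 with $V=\operatorname{span}(f_1,f_2)$. Nothing else about the problem will be used.

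Let $Z$ be the orthogonal complement of $f_1,f_2,g_1,g_2$, and write

$$a=y_1f_1+y_2f_2,\qquad b=z_1g_1+z_2g_2+\zeta,\quad\zeta\in Z.$$

We regard $y,z,A,B$ as vectors in $\mathbb R^2$ and put $\omega=(y,z)$. For positive points with bounded coordinates,

$$\delta(w)^2=\Phi(y,z)+\mathrm O(\mu+\|\zeta\|),\qquad\Phi(y,z)=\|y(1+Az)\|^2+\|z(1+By)\|^2.\tag{11}$$

Define

$$\Delta=1+Az+By,\qquad h=\frac{y(1+By)}\Delta,\qquad\hat z=\frac{Byz}\Delta,\qquad\tau=\frac{Bh}\Delta.$$

Note that $\tau_i=\partial\hat z_i/\partial z_i$.

**Lemma 5.1.** *Let $\eta=\mu+\|\zeta\|$ be small. For all trial values $t_{j+1}\in(0,t_j]$,*

$$\begin{aligned}y^{(j+1)}&=y^{(j)}-t_{j+1}h-t_j(y^{(j)}-y)\big(1+A(z^{(j)}-z)/\Delta\big)+\mathrm O(\eta),\\ z^{(j+1)}&=\hat z-\frac{t_j}{t_{j+1}}\,B(y^{(j)}-y)(z^{(j)}-z)/\Delta+\mathrm O(\eta/t_{j+1}),\\ \zeta^{(j+1)}&=\mathrm O(\mu/t_{j+1}).\end{aligned}$$

**Proof.** The product of a vector of $V$ and a vector of $W$ is orthogonal to $Z$. Projecting (5) onto $Z$ therefore gives the last line.

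We may now delete $\zeta$ and $\zeta^{(j)}$ from (5), at a cost of $\mathrm O(\eta)$. With $\zeta=0$, direct multiplication shows that

$$T(\sigma f_i)=(f_i,0),\qquad T(f_ig_i)=(A_if_i,B_ig_i)/\Delta_i.$$

By (4), $\hat u=-\sum h_if_i$ and $\hat b=\sum\hat z_ig_i$. Applying $T$ to (5) gives the first two lines. □

**Choice of the parameters.** Put

$$\hat\Phi(\omega)=\Phi(y,\hat z),\qquad\kappa(\omega)=1-\tau_2/\tau_1.$$

We look for a point $\omega^*$ at which

$$\Phi=\hat\Phi=\alpha^2,\qquad z_2=\kappa=0.\tag{12}$$

Let $B_1=-\lambda$, $y_2=0.6\alpha$ and $z_2=0$. The second block then contributes $y_2^2$ to both $\Phi$ and $\hat\Phi$, whatever $B_2$ is. Write $A_0=1/\sqrt6$. For $\lambda=0$ the equations $\Phi=\hat\Phi=\alpha^2$ have the solution

$$y_1=0.8\alpha,\qquad z_1=-\frac{2A_0y_1^2}{1+A_0^2y_1^2}.\tag{13}$$

At this point $\partial\hat\Phi/\partial y_1=2y_1$, $\partial\hat\Phi/\partial z_1=0$ and $\partial\Phi/\partial z_1=-2A_0y_1^2$. By the implicit function theorem, the solution continues to small $\lambda>0$.

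Let $\tau^*<0$ be the resulting value of $\tau_1$, and choose $B_2$ so that $B_2y_2/(1+B_2y_2)=\tau^*$. Then (12) holds, and $\tau^*,B_2=\mathrm O(\lambda)$.

Let $\hat\omega^*=(y^*,\hat z(\omega^*))$. As $\lambda\to0$, the quantities at $\omega^*$ have the following limits:

$$\begin{gathered}\hat z\to0,\qquad h\to y/\Delta>0,\qquad\lim\Delta_1\in[0.94,1],\qquad\Delta_2\to1,\\ \nabla_y\hat\Phi(\omega^*),\ \nabla_y\Phi(\hat\omega^*)\to2y,\qquad\nabla_z\hat\Phi(\omega^*)=\tau^*\nabla_z\Phi(\hat\omega^*)\to0,\\ \nabla_z\Phi(\omega^*)\to2A_0(-y_1^2,y_2^2),\qquad\nabla_z\Phi(\hat\omega^*)\to2A_0(y_1^2,y_2^2),\\ \mathrm d\kappa\to\frac{\mathrm dy_1}{y_1}-\frac{\mathrm dy_2}{y_2}-\frac{2A_0\,\mathrm dz_1}{\Delta_1}+2A_0\,\mathrm dz_2.\end{gathered}\tag{14}$$

In particular $D=h^{\mathrm T}\nabla_y\Phi(\hat\omega^*)$ has a positive limit. We fix $\lambda>0$ small enough for the finitely many strict inequalities deduced below from these limits. All neighborhoods of $\omega^*$ are chosen afterwards.

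The functions $\Phi,\hat\Phi,z_2,\kappa$ are local coordinates at $\omega^*$. Indeed, in the limit the differentials of the first three are independent. By the formula for $z_1$ in (13), their common kernel is spanned by a vector with $\mathrm dy_1>0$, $\mathrm dy_2<0$ and $\mathrm dz_1<0$. On this vector $\mathrm d\kappa>0$.

**The limiting map.** Since $D>0$, the equation

$$\Phi(y-\Gamma h,\hat z)=\alpha^2$$

defines an analytic function $\Gamma(\omega)$ near $\omega^*$, with $\Gamma(\omega^*)=0$. The function

$$\Pi(\rho)=\Phi\big(y-\Gamma h,\ \hat z+\rho\tau(\hat z-z)\big)-\alpha^2$$

is a strictly convex quadratic with a root at $0$. Let $\bar\rho(\omega)$ be its other root. At $\omega^*$ this root is $\rho^*=-1/\tau^*>0$. Define the analytic map

$$\Psi(\omega)=\big(y-\Gamma h,\ z+(1+\bar\rho\tau)(\hat z-z)\big).\tag{15}$$

Then $\Phi\circ\Psi=\alpha^2$. The map models an exact step, which takes $z$ to $\hat z$, followed by a simplified step, which takes $\hat z$ back to a point near $z$.

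Let $\Sigma$ be the surface $\Phi=\hat\Phi=\alpha^2$. It contains two curves of fixed points of $\Psi$, namely $z_2=0$ and $\kappa=0$, because on each of them $\Gamma=0$ and $\bar\rho=-1/\tau_1$. These curves cross at $\omega^*$.

We use the center manifold theorem in the following form [7, Theorem 2.1]. Suppose that the derivative of a smooth map at a fixed point has spectral radius one. Then there is a locally invariant $C^3$ manifold through that point, tangent to the generalized eigenspace of the eigenvalues of modulus one. It attracts every orbit that stays nearby, and hence contains all nearby fixed points.

**Lemma 5.2.** *There are $C^3$ coordinates $(z_2,\kappa,\nu)$ centered at $\omega^*$, with $\nu\in\mathbb R^2$, such that $\Phi=\alpha^2$ where $\nu=0$. With $m=z_2\kappa$, as $\omega\to\omega^*$,*

$$\begin{gathered}\Psi(\omega)-\omega=m(\dot\omega+\mathrm o(1))+\mathrm O(\|\nu\|),\qquad\Gamma(\omega)=m(c^*+\mathrm o(1))+\mathrm O(\|\nu\|),\\ \|\nu(\Psi(\omega))\|\leqslant\tfrac12\|\nu(\omega)\|.\end{gathered}$$

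*Here the constant $c^*$ and the constant vector $\dot\omega=(\dot y,\dot z)$ satisfy*

$$c^*>0,\qquad\dot z_2<0,\qquad\mathrm d\kappa(\dot\omega)<0,\qquad\tau^*\nabla_z\Phi(\hat\omega^*)^{\mathrm T}\dot z>0.\tag{16}$$

**Proof.** Because of the two curves of fixed points, $\Psi'(\omega^*)$ is the identity on the tangent plane of $\Sigma$. We compute the map that it induces on $(\mathrm d\Phi,\mathrm d\hat\Phi)$.

By (15), $\Psi'(\omega^*)$ adds $-h\,\mathrm d\hat\Phi/D$ to $\mathrm dy$. It leaves $\mathrm dz_2$ unchanged, since $1+\bar\rho\tau_2$ and $\hat z_2-z_2$ both vanish at $\omega^*$. It adds to $\mathrm dz_1$ the amount $\xi$ that makes the new $\mathrm d\Phi$ zero. By (14), $\xi=\mathrm O(|\mathrm d\Phi|+|\mathrm d\hat\Phi|)$ uniformly in $\lambda$. The new $\mathrm d\hat\Phi$ is

$$\big(1-h^{\mathrm T}\nabla_y\hat\Phi/D\big)\,\mathrm d\hat\Phi+\xi\,\partial\hat\Phi/\partial z_1.$$

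So the induced map tends to zero with $\lambda$, and we may assume that its norm is below $1/4$.

The center manifold $\mathcal M$ is therefore a surface tangent to $\Sigma$. Write it as a graph $(\Phi,\hat\Phi)=\Theta(z_2,\kappa)$, and set $\nu=(\Phi,\hat\Phi)-\Theta(z_2,\kappa)$. Invariance of $\mathcal M$ and the bound $1/4$ give the contraction of $\nu$. As $\Psi$ restricts to a local diffeomorphism of $\mathcal M$ and $\Phi\circ\Psi=\alpha^2$, we have $\Phi=\alpha^2$ on $\mathcal M$.

The coordinate axes of $\mathcal M$ are the two curves of fixed points, and $\Psi(\omega)-\omega$ and $\Gamma$ vanish on both. On $\mathcal M$, each of these is thus $m$ times a continuous function. This gives the two expansions.

It remains to prove (16). By (15), $\dot y=-c^*h$. Since $\hat z_1\neq z_1$, the $z_1$ component of (15) shows that $1+\bar\rho\tau_1=\mathrm O(m)$ on $\mathcal M$. Hence

$$1+\bar\rho\tau_2=1+\bar\rho\tau_1(1-\kappa)=\kappa+\mathrm O(m).$$

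Also $\hat z_2-z_2=-(1-\tau^*+\mathrm o(1))z_2$. It follows that $\dot z_2=-(1-\tau^*)<0$.

By invariance, $\dot\omega$ is tangent to $\mathcal M$, and hence to $\Sigma$. This means that

$$\nabla_z\Phi(\omega^*)^{\mathrm T}\dot z=c^*h^{\mathrm T}\nabla_y\Phi(\omega^*),\qquad\tau^*\nabla_z\Phi(\hat\omega^*)^{\mathrm T}\dot z=c^*h^{\mathrm T}\nabla_y\hat\Phi(\omega^*).\tag{17}$$

By (14), this linear system for $(c^*,\dot z_1)$ has a nonsingular limit as $\lambda\to0$. We obtain $c^*\to0$ and $\dot z\to(-y_2^2/y_1^2,-1)=(-9/16,-1)$.

Therefore $\nabla_z\Phi(\hat\omega^*)^{\mathrm T}\dot z\to-4A_0y_2^2<0$. As $\tau^*<0$, this proves the last inequality in (16), and the second equation in (17) then gives $c^*>0$. Finally,

$$\mathrm d\kappa(\dot\omega)\to2A_0\Big(\frac9{16\Delta_1}-1\Big)<0.\qquad\square$$

## 6. Slow sequences

We return to the algorithm itself. For small $r>0$, let $\mathcal R$ be the set of $w\in\mathcal N$ such that $\omega$ lies in the chart of Lemma 5.2 and

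$$0<z_2,\kappa<r,\qquad\|\nu\|<m^{3/2},\qquad\|\zeta\|<m^5,\qquad\mu<m^8.$$

In this section $\mathrm o(1)$ denotes a quantity that tends to zero with $r$, uniformly on $\mathcal R$.

**Lemma 6.1.** *Let $p\geqslant2$ and let $r$ be small. A master iteration from $w\in\mathcal R$ consists of the exact step and exactly one simplified step. Its result $w^+$ lies in $\mathcal R$, depends continuously on $w$, and satisfies*

$$\omega^+=\omega+m(\dot\omega+\mathrm o(1)),\qquad\mu^+/\mu\approx m^2.$$

**Proof.** On $\mathcal R$ we have $\Gamma=(c^*+\mathrm o(1))m$ and $\eta\leqslant2m^5$. All trial points below have $|y_i|,|z_i|<1$ and small $\zeta$, so they are positive and (11) applies. We use Lemma 5.1 three times.

*The exact step.* For $t_1\in[\Gamma/2,1]$,

$$y^{(1)}=y-t_1h+\mathrm O(m^5),\qquad z^{(1)}=\hat z+\mathrm O(m^4),\qquad\delta^2=\Phi(y-t_1h,\hat z)+\mathrm O(m^4).$$

The main term of $\delta^2$ is a convex quadratic in $t_1$, equal to $\alpha^2$ at $\Gamma$. At $t_1=1$ it is below $\alpha^2$ by a fixed amount, because its value for $\omega^*$ tends to $y_1^2(1-1/\Delta_1)^2$ as $\lambda\to0$. Hence the accepted value is $t_1=\Gamma+\mathrm O(m^4)$.

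*The first simplified step.* Write the trial value of $\gamma$ as $t_1/\rho$, with $t_1\leqslant\rho\leqslant2\rho^*$. Then $t_2=t_1^2/\rho$ is at least of order $m^2$, and

$$\begin{aligned}y^{(2)}&=y-\Gamma h-t_2h+\Gamma^2h\big(1+A(\hat z-z)/\Delta\big)+\mathrm O(m^4),\\ z^{(2)}&=\hat z+\rho\tau(\hat z-z)+\mathrm O(m^3),\qquad\zeta^{(2)}=\mathrm O(m^6).\end{aligned}\tag{18}$$

Since $\lambda$ is small, $\nabla_y\Phi=2y(1+Az)^2+2Bz^2(1+By)$ is positive near these points. So the term $-t_2h$ can only decrease $\Phi$, and

$$\delta^2-\alpha^2\leqslant\Pi(\rho)+\mathrm O(m^2).$$

For $\rho\geqslant\rho^*/2$ we have $t_2=\mathrm O(m^2)$, and this relation holds with equality.

Now $\Pi(\rho)$ is $\rho(\rho-\bar\rho)$ times a coefficient $\approx1$, and $\rho\geqslant t_1\approx m$. Therefore $\delta<\alpha$ at $\rho=t_1$, so the step is taken. The first root is $\rho=\bar\rho+\mathrm O(m^2)$. It follows that

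$$\omega^{(2)}=\Psi(\omega)+\mathrm O(m^2)=\omega+m(\dot\omega+\mathrm o(1)),\qquad t_2=(-\tau^*+\mathrm o(1))\Gamma^2.\tag{19}$$

*The exit test.* If $p\geqslant3$, the algorithm next examines the trial point with $t_3=t_2$. By Lemma 5.1, (18) and (19),

$$\begin{aligned}y^{(3)}&=y-\Gamma h+\Gamma^2h\big(1+A(\hat z-z)/\Delta+2\tau^*\big)+\mathrm o(m^2),\\ z^{(3)}&=\hat z+\Gamma m\,\tau^*\dot z+\mathrm o(m^2),\qquad\zeta^{(3)}=\mathrm O(m^6).\end{aligned}$$

Expand $\Phi$ about $(y-\Gamma h,\hat z)$, where it equals $\alpha^2$:

$$\frac{\delta^2-\alpha^2}{m^2}=(c^*)^2\,\nabla_y\Phi(\hat\omega^*)^{\mathrm T}\Big[h\Big(1+\frac{A(\hat z-z)}\Delta+2\tau^*\Big)\Big]+c^*\tau^*\nabla_z\Phi(\hat\omega^*)^{\mathrm T}\dot z+\mathrm o(1).$$

The bracket, evaluated at $\omega^*$, tends to $y/\Delta^2>0$ as $\lambda\to0$, so the first term is positive. The second is positive by (16). Thus $\delta>\alpha$, the loop is exited, and $w^+$ is the result of the first simplified step.

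*Invariance.* By (16) and (19), $z_2$ and $\kappa$ each decrease by an amount $\approx z_2\kappa$. They remain positive, and $m^+=(1-\mathrm O(r))m$. Moreover,

$$\|\nu^+\|\leqslant\tfrac12m^{3/2}+\mathrm O(m^2),\qquad\zeta^+=\mathrm O(m^6),\qquad\mu^+=\mathrm O(m^{10}).$$

Hence $w^+\in\mathcal R$.

*Continuity.* It is enough to show that the two accepted roots are simple. In each step, $\delta^2$ is a linear combination of the powers $\gamma^{-2},\dots,\gamma^2$. By equivalence of norms on this five-dimensional space, a bound $M$ for such a function on $[t/2,2t]$ gives a bound $\mathrm O(M/t)$ for its derivative there.

The error terms in $\delta^2$ therefore have derivative $\mathrm O(m^3)$ with respect to $t_1$ near $\Gamma$, and $\mathrm O(m^2)$ with respect to $\rho$ near $\rho^*$. The derivatives of the main terms are bounded away from zero. □

**Proof of Theorem 2.2(ii).** Take $\omega$ with $\nu=0$ and $0<z_2,\kappa<r/2$. Replace $y$ by $(1-m^2)y$, and set $\zeta=0$ and $\mu=m^9$. This changes $\kappa$ and $\nu$ by $\mathrm O(m^2)$, and (11) gives $\alpha^2-\delta^2\approx m^2$. We obtain a connected family $\mathcal S$ of interior points of $\mathcal R$.

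From any point of $\mathcal R$, Lemma 6.1 gives an infinite run with

$$\mu_{k+1}/\mu_k\approx m_k^2,\qquad m_{k+1}\geqslant(1-Cr)m_k,$$

where $C$ does not depend on $r$. Choose $r$ so that $(1-Cr)^2\geqslant\theta$. Then $\mu_{k+1}/\mu_k\geqslant c\,\theta^k$.

In particular $\log(\mu_k/\mu_{k+1})=\mathrm O(k)$, while $\log(1/\mu_k)\geqslant k\log k-\mathrm O(k)$ by (10). Hence $\log\mu_{k+1}/\log\mu_k\to1$. □

**Proof of Theorem 2.2(iii).** Put $X=|\mathrm d\kappa(\dot\omega)|\,z_2$ and $Y=|\dot z_2|\,\kappa$. By Lemma 6.1,

$$X^+=X-(1+\mathrm o(1))XY,\qquad Y^+=Y-(1+\mathrm o(1))XY.$$

For $r$ small, $X-2Y$ and $Y-2X$ both increase at every master iteration. Thus each of the conditions $X>2Y$ and $Y>2X$ persists once it holds.

Let $\mathcal S_X$ and $\mathcal S_Y$ be the sets of points of $\mathcal S$ whose runs eventually satisfy the first and the second condition, respectively. These sets are disjoint. They are open in $\mathcal S$ by continuity. They are nonempty, because $X/Y$ takes arbitrarily large and arbitrarily small values on $\mathcal S$. Since $\mathcal S$ is connected, some point belongs to neither.

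Along the run from this point, $1/2\leqslant Y_k/X_k\leqslant2$ for all $k$, and therefore

$$\frac1{X_{k+1}}-\frac1{X_k}=(1+\mathrm o(1))\frac{Y_k}{X_k}\in[1/3,3].$$

So $X_k\approx Y_k\approx1/k$, and $\mu_{k+1}/\mu_k\approx m_k^2\approx k^{-4}$. Summing logarithms gives $\log(1/\mu_k)=4k\log k+\mathrm O(k)$, which yields the stated value of $K(\epsilon)$. □
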